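# Global Guarantees for Frank–Wolfe Local Search in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-coordinate Frank–Wolfe (FW) on the non-convex relaxation of correlation clustering is a local search that moves one object at a time. It is known to approach stationarity at rate $O(1/t)$. We prove that the same algorithm, from its usual uniformly random start, approaches the *global* optimum. For any weights in $[-1,1]$, with $k$ clusters and $n$ large, one run comes within $\epsilon n^2$ of the optimum with probability $k^{-O(1/\epsilon^2)}$. The bound extends to arbitrary real weights, where it is optimal up to constants for two clusters. The analysis also gives a restart rule that improves the $O(1/t)$ rate, a multiplicative guarantee for minimizing disagreements, and an approximation scheme running in time $O(n/\epsilon^2)+k^{O(1/\epsilon^2)}$.

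## Introduction

Correlation clustering groups $n$ objects using pairwise judgments that may be positive or negative (Bansal, Blum, and Chawla 2004). A popular heuristic starts from a random assignment to $k$ clusters and repeatedly moves a random object to its best cluster. Thiel, Haghir Chehreghani, and Dubhashi (2019) identified this local search with the block-coordinate FW method of Lacoste-Julien et al. (2013). Their main theorem says that the FW gap, a measure of stationarity, falls at rate $O(1/t)$.

A small gap, however, says little about quality. With weights in $[-1,1]$, the random start already has expected gap $O(n^{3/2})$, although it can be $\Omega(n^2)$ from optimal. Nor are random restarts generally expected to help on large instances (Lourenço, Martin, and Stützle 2003).

Here we strengthen the conclusion from stationarity to near-optimality, with no assumption on the structure of the input. For weights in $[-1,1]$, fixed $\epsilon$ and large $n$, the results are as follows.

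- One run of the unmodified algorithm comes within $\epsilon n^2$ of the optimum with probability $k^{-O(1/\epsilon^2)}$. This is a constant for fixed $k$, and inverse polynomial even for $k=n$. Theorem 1 states the bound for all real weights, and Theorem 2 shows that this general form is tight for $k=2$.
- Continuing the best of several short runs reaches this accuracy in $O(n\ln(1/\epsilon))+k^{O(1/\epsilon^2)}$ steps. For fixed $k$ it also improves the gap rate from $1/t$ to $1/(t\sqrt{\ln t})$ (Theorem 3).
- With two clusters, or with balanced clusters, one run minimizes disagreements within a factor $1+\epsilon$ with probability $k^{-O(1)}$ (Theorem 4).
- A subsampled version removes the factor $k^4$ from the running time of Yaroslavtsev's (2014) approximation scheme, the fastest we know (Theorem 5).

The idea is that a uniform start is statistically close to a start in which a small random set of objects has been labelled optimally. This set outweighs the noise from all the other labels, and local search preserves its normalized objective value while extending it to the whole graph.

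## Background on Correlation Clustering

Let $n\ge3$ and $k\ge2$, and let $w$ be a real symmetric $n\times n$ matrix with zero diagonal and rows $w_i$. A clustering $v$ gives each object a basis vector $v_i\in\{e_1,\dots,e_k\}$. We maximize

$$f(v)=\sum_{i<j}w_{ij}\,v_i\cdot v_j,$$

and write $f^\star$ for the optimum. A *fractional* clustering has each $v_i$ in the simplex. Rounding its blocks independently preserves $f$ in expectation, so its value is also at most $f^\star$.

Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. Put $w_{\max}=\max_{ij}|w_{ij}|$ and

$$W=\sum_{i<j}|w_{ij}|,\qquad \Gamma=\sum_i\|w_i\|,\qquad K=\min\Big\{\Gamma\sqrt{kn},\ w_{\max}n^2\sqrt{\ln k}\Big\}.$$

Always $0\le f^\star-f(v)\le W$. Cauchy–Schwarz and $\Gamma\le w_{\max}n^{3/2}$ give

$$2W\le\Gamma\sqrt n\le K/\sqrt{\ln k}\le2K.\tag{1}$$

**Algorithm 1** Local search (Thiel et al. 2019)

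```
Give every object an independent uniform label in {1,...,k}
repeat
    Draw an object i uniformly at random
    Give i a label that maximizes f, with the other labels fixed
```

Ties may be broken by any rule that uses only the history of the run and fresh randomness. Let $v^{(t)}$ be the clustering after $t$ steps. The FW gap is

$$d(v)=\sum_i\max_a\,(e_a-v_i)\cdot\nabla_if(v),\qquad\nabla_if(v)=\sum_jw_{ij}v_j.$$

A step never decreases $f$, and it gains $d(v)/n$ in expectation. Summing gives the bound of Thiel et al. (2019, Theorems 2 and 3): from any initial clustering,

$$E\Big[\min_{0\le l<t}d(v^{(l)})\Big]\le\frac nt\big(f^\star-f(v^{(0)})\big)\le\frac{nW}t.\tag{2}$$

## FW Algorithms

### Block coordinate FW on partial clusterings

A *partial clustering* is a vector $x\in\{0,e_1,\dots,e_k\}^n$. The objects with $x_i\ne0$ form its *active set* $A$, and $f(x)$ is defined by the same formula as before.

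We study the following process in continuous time $s$. The vectors $x_i(0)$ are independent, each non-zero with probability $\alpha$. Each object has an independent rate-one Poisson clock. When the clock of $i$ rings, $x_i$ is replaced by a basis vector. The choice may depend on the time, on fresh randomness, and on the history $\mathcal F_s$, which may include further random data drawn at time 0. Objects are therefore active at time $s$ independently, with probability

$$p=p(s)=1-(1-\alpha)e^{-s}.$$

Note that $p'=1-p$. In particular, $ds\le2\,dp$ while $p\le1/2$.

Let $b_i(s)$ be the conditional mean of the vector that $i$ would choose at time $s$. Define $h$ by

$$h_i'=b_i-h_i,\qquad h_i(0)=E[x_i(0)].\tag{3}$$

This is an FW update of all blocks with infinitesimal step size. The coordinates of $h_i$ are non-negative and sum to $p$, so $h/p$ is a fractional clustering. It adapts the *fictitious cut* of Mathieu and Schudy (2008) to a process that revises its decisions. For $p>0$, put

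$$g_i=\sum_jw_{ij}x_j,\qquad S_j=\sum_iw_{ij}(x_i-h_i),\qquad Y=\frac{f(x)}{p^2},$$

$$\nu=\sum_i\Big(\max_ag_{ia}-b_i\cdot g_i\Big),\qquad\delta=\frac1p\sum_{j\in A}\|S_j\|,\qquad R(s_1,s_2)=\int_{s_1}^{s_2}\frac{\nu+\delta}{p^2}\,ds.$$

The quantities $\nu$, $\delta$ and $R$ are non-negative. The first lemma says that the normalized value $Y$ drifts upward, apart from the error $R$.

**Lemma 1.** *At all times with $p>0$:*

*(a) $E[Y(s_2)+R(s_1,s_2)\mid\mathcal F_{s_1}]\ge Y(s_1)$ for $s_1\le s_2$;*

*(b) $E[\delta]\le\sqrt{2p}\,\Gamma$;*

*(c) $E|Y-f(h/p)|\le\sqrt{2/p}\,\Gamma$.*

*Proof.* Since $f$ is affine in each block, the drift of $f(x)$ is

$$\sum_i(b_i-x_i)\cdot g_i=\sum_ib_i\cdot g_i-2f(x).$$

As $p'=1-p$, the drift of $Y$ is $p^{-2}\big(\sum_ib_i\cdot g_i-2f(x)/p\big)$. Because $h_i/p$ lies in the simplex,

$$\sum_ib_i\cdot g_i+\nu\ \ge\ \frac1p\sum_ih_i\cdot g_i\ =\ \frac{2f(x)}p-\frac1p\sum_jx_j\cdot S_j\ \ge\ \frac{2f(x)}p-\delta.$$

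So the drift of $Y$ is at least $-(\nu+\delta)/p^2$, which proves (a).

Fix $j$, and condition on $x_j(0)$ and on the entire clock of $j$. This determines when $j$ is active and leaves the law of the other clocks unchanged. For $i\ne j$, the process $Z_i=x_i-h_i$ has drift $(b_i-x_i)-(b_i-h_i)=-Z_i$. Hence $e^sZ_i(s)$ is a martingale.

These martingales are bounded on finite intervals, have finite variation, and have no common jumps. Their pairwise inner products are therefore martingales too. The initial values are independent with mean zero, so $E[Z_i\cdot Z_l]=0$ for distinct $i,l\ne j$. Also $x_i\cdot h_i\ge0$, so $E\|Z_i\|^2\le p+p^2\le2p$.

Since $w_{jj}=0$, it follows that $E\|S_j\|\le\sqrt{2p}\,\|w_j\|$ under the conditioning. Removing the conditioning gives the same bound, and also

$$E\big[1_{j\in A}\|S_j\|\big]\le p\sqrt{2p}\,\|w_j\|.$$

Summing over $j$ proves (b). Part (c) follows from these two bounds, from $\|h_j\|\le p$, and from the identity $f(x)-f(h)=\frac12\sum_j(x_j+h_j)\cdot S_j$. □

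We need two more elementary facts. First, let $v$ be any random clustering, and let $v|_A$ be $v$ with the blocks outside $A$ set to zero. Suppose that random sets $A\subseteq\tilde A$ contain each pair with probabilities $p^2$ and $\tilde p^2$ respectively. Then

$$E\left|\frac{f(v|_A)}{p^2}-\frac{f(v|_{\tilde A})}{\tilde p^2}\right|\le4\Big(1-\frac p{\tilde p}\Big)W.\tag{4}$$

Indeed, the two coefficients of each term $w_{ij}v_i\cdot v_j$ have expected absolute difference $2(1-p^2/\tilde p^2)$.

Second, for probability measures $P,Q$ and an event $G$,

$$\mathrm{KL}(Q\|P)\le L\ \text{ and }\ Q[G]\ge\tfrac12\quad\Longrightarrow\quad P[G]\ge\tfrac14e^{-2L}.\tag{5}$$

This is the standard change of measure: data processing gives $L\ge Q[G]\ln(1/P[G])-\ln2$.

### Combinatorial Local Search

**Theorem 1.** *Let the weights be arbitrary real numbers, and let $2\le L\le n/\ln^2n$. With probability at least $\frac14e^{-2L}$, Algorithm 1 satisfies*

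$$f(v^{(t)})\ge f^\star-\frac{128\,K}{\sqrt L}\qquad\text{for all }t\ge2n\ln L.$$

Whereas (2) controls the gain from moving single objects, Theorem 1 compares the run with every clustering. For $|w_{ij}|\le1$, taking $L=O(\epsilon^{-2}\ln k)$ gives error $\epsilon n^2$. Thus Algorithm 1 with $k^{O(1/\epsilon^2)}$ independent restarts is an approximation scheme.

For the proof, fix an optimal clustering $u$ and define the *planted start* $Q_\alpha$. Each object is a *seed* independently with probability $\alpha$. Seeds take their labels from $u$, and all other objects get independent uniform labels. The true start is $Q_0$, and seeds appear only in the analysis.

Run Algorithm 1 with Poisson clocks, and let $v(s)$ be its state. Let $A$ consist of the seeds and the objects selected so far. Then $x=v|_A$ is a process of the kind in Lemma 1. For $\alpha>0$ it has $E[Y(0)]=f^\star$.

**Lemma 2.** *(a) Under $Q_\alpha$, if $p(s_1)>0$, then $E[R(s_1,s_2)]\le6\Gamma/p(s_1)+12\Gamma s_2$.*

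*(b) Let $\ln k\le L\le n$, and define $\alpha\in(0,1)$ by $n\alpha\ln(1+\alpha k)=L$. Then $\alpha\le\sqrt{L/n}$, and under $Q_\alpha$,*

$$E[R(0,s)]\le16K/\sqrt L+12\Gamma s.$$

*Moreover, the law of the run under $Q_\alpha$, with the identity of the seeds forgotten, has divergence at most $L$ from its true law.*

*Proof.* Inactive objects still carry their initial labels. Up to a multiple of the all-ones vector $\mathbf 1$, the gradient $\nabla_if(v)$ therefore equals $g_i+\zeta_i$, where

$$\zeta_i=\sum_{j\notin A}w_{ij}\big(v_j(0)-\mathbf 1/k\big).$$

The algorithm picks a largest coordinate of $g_i+\zeta_i$, so

$$\nu\le\sum_i\Big(\max_a\zeta_{ia}-\min_a\zeta_{ia}\Big)\le\sqrt2\sum_i\|\zeta_i\|.\tag{6}$$

The set $A$ depends only on the seeds and the clocks. Given $A$, the terms of $\zeta_i$ are thus independent with mean zero, and $E\|\zeta_i\|^2\le\|w_i\|^2$. With Lemma 1(b), we get $E[\nu+\delta]\le3\Gamma$.

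Times with $p>1/2$ contribute at most $12\Gamma s_2$ to $E[R]$. The remaining times contribute at most $3\Gamma\int_{p(s_1)}^\infty2p^{-2}dp=6\Gamma/p(s_1)$. This proves (a).

For (b), the inequalities $\alpha\le\ln(1+\alpha k)\le\min\{\alpha k,2\ln k\}$ give

$$\alpha\le\sqrt{L/n},\qquad1/\alpha\le\sqrt{kn/L},\qquad1/\alpha\le(2n\ln k)/L.$$

By the calculation for (a), times with $p\le1/2$ contribute at most $6\Gamma\sqrt{kn/L}$. It remains to bound their contribution by the second expression in $K$. Scale so that $w_{\max}=1$, and put $\theta=\sqrt{(\ln k)/L}\le1$.

Given $A$, each $\zeta_{ia}$ is a sum of independent centred variables bounded by 1, with total variance at most $n/k$. For $\lambda>0$, Bennett's bound on the moment generating function gives

$$\ln E\,e^{\pm\lambda\zeta_{ia}}\le\frac nk(e^\lambda-1-\lambda)\le\frac nk\,\lambda(e^\lambda-1).$$

By Jensen's inequality,

$$E\max_a(\pm\zeta_{ia})\le\frac{\ln k}\lambda+\frac nk(e^\lambda-1).$$

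Choose $e^\lambda=1+\theta\alpha k$. Concavity gives $\lambda\ge\theta\ln(1+\alpha k)=\theta L/(n\alpha)$, so each term on the right is at most $n\alpha\theta$. By (6), $E[\nu]\le4n^2\alpha\theta$. Times with $p\le1/2$ therefore contribute at most

$$\int_\alpha^\infty\frac{4n^2\alpha\theta+\sqrt{2p}\,n^{3/2}}{p^2}\,2\,dp=8\theta n^2+\frac{4\sqrt2\,n^{3/2}}{\sqrt\alpha}\le16\,\theta n^2,$$

as required.

Finally, let $U$ be the uniform law on labels. The initial labels are independent, and that of $i$ has law $\mu=\alpha1_{u_i}+(1-\alpha)U$. By Jensen's inequality,

$$\mathrm{KL}(\mu\|U)=\alpha\ln\big(1+\alpha(k-1)\big)+(1-\alpha)E_U\ln(\mu/U)\le\alpha\ln(1+\alpha k).$$

These divergences sum to at most $L$. Given the initial labels, the run has the same law under both measures. □

*Proof of Theorem 1.* If $L<\ln k$, then $K/\sqrt L\ge W$ by (1), and there is nothing to prove. Otherwise take $\alpha$ from Lemma 2(b), and let $s=\frac12\ln L$. Apply Lemma 1(a), Lemma 2(b), and (4) with $\tilde A=[n]$. Under $Q_\alpha$,

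$$E[f^\star-f(v(s))]\le E[R(0,s)]+4e^{-s}W\le\frac{16K}{\sqrt L}+6\Gamma\ln L+\frac{4W}{\sqrt L}\le\frac{32K}{\sqrt L}.$$

The last step uses (1) and $\ln L\le\ln n\le\sqrt{n/L}$.

By Markov's inequality, the deficit at time $s$ exceeds $128K/\sqrt L$ with probability at most $1/4$. Likewise, the number of steps taken by time $s$ exceeds $4ns=2n\ln L$ with probability at most $1/4$. Since $f$ never decreases, the event in the theorem has probability at least $1/2$ under $Q_\alpha$. It does not refer to the seeds, so (5) completes the proof. □

The result has no analogue for all multilinear functions. Consider $\sum_{i<j<l}y_iy_jy_l-0.15n^2\sum_iy_i$ on $\{0,1\}^n$, whose maximum is $\Omega(n^3)$. A uniform start has at most $0.54n$ ones with probability $1-e^{-\Omega(n)}$. All partial derivatives then stay negative, and local search ends at value 0.

### Tightness of the Success Probability

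**Theorem 2.** *Let $k=2$. There are constants $c>0$ and $m_0$ with the following property. For all integers $r\ge1$ and $m\ge m_0$, there is an instance with $n=2mr$ on which the probability that Algorithm 1 ever reaches $f^\star-c\,\Gamma\sqrt{n/r}$ is at most $e^{-cr}$.*

The trade-off between error and probability in Theorem 1 is thus optimal up to constants, however long the algorithm runs.

*Proof.* Take $r$ disjoint gadgets with zero weight between them. A gadget has two groups $B,B'$ of size $m$, with weight 1 inside each group and $1/4$ across. An optimal clustering keeps each gadget together.

Write the labels as $\pm1$. Let $M$ be the sum of the labels in $B$, and $M'$ minus their sum in $B'$. By the central limit theorem, both start in $[\sqrt m,2\sqrt m]$ with probability bounded below. Condition on such a start.

Call an object a *minority* object if it starts with label $-1$ in $B$ or $+1$ in $B'$. For large $m$, the fraction $\mu$ of minority objects that lie in $B$ is in $[0.4,0.6]$. These objects are first selected in uniformly random order. Let $X_l$ count the members of $B$ among the first $l$ of them. Then $X_l/l$ is a reverse martingale with mean $\mu$ and variance at most $1/(4l)$. By Kolmogorov's maximal inequality, with probability at least $3/4$,

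$$0.2\le X_l/l\le0.8\qquad\text{for all }l\ge25.$$

On this event, every update in $B$ chooses $+1$ and every update in $B'$ chooses $-1$. To see this, suppose it has held so far and that $l$ minority objects have been selected. An object of $B$ then prefers $+1$ by at least

$$M-1-\frac{M'}4\ \ge\ \frac{\sqrt m}2-1+2X_l-\frac{l-X_l}2\ \ge\ \frac{\sqrt m}2-13\ >\ 0.$$

The argument for $B'$ is symmetric. The gadget therefore ends with $B$ and $B'$ apart. By monotonicity, it is at least $m^2/4$ below its optimum at all times.

The gadgets have independent starts and clocks, so each is trapped independently with some probability at least $c_1>0$. By a Chernoff bound, at least $c_1r/2$ are trapped, except with probability $e^{-c_1r/8}$. The deficit is then at least $c_1rm^2/8$. Finally, $\Gamma\le n\sqrt{2m}$ gives $\Gamma\sqrt{n/r}\le4rm^2$. □

Multiplying these weights by $\sqrt r$ keeps their mean square at most 1 and makes the deficit $\Omega(n^2/\sqrt r)$. Conversely, mean square at most 1 implies $\Gamma\le n^{3/2}$. For this class of weights, $k=2$ and large $n$, the worst-case probability of reaching error $\epsilon n^2$ is therefore $\exp(-\Theta(1/\epsilon^2))$.

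### Restarted Block FW

Most restarts need not be completed. We use the *bet-and-run* strategy of Fischetti and Monaci (2014), which continues only the best of several short trials.

**Algorithm 2** Bet-and-run local search with budget $t$

```
Set N = ⌈t^(1/5)⌉ and s1 = min{t/(nN), ln t}
Run N independent copies of Algorithm 1, each for Poisson(n·s1) steps
Score each copy by f restricted to the objects it has selected
Continue the best copy for 2t steps, and call the result v̄
Continue for t more steps, and let d̃ be the smallest gap seen
```

**Theorem 3.** *Let the weights be arbitrary real numbers, and let $n\le t\le\exp(n^{1/3})$. Algorithm 2 takes at most $4t$ steps in expectation, and*

$$E[f^\star-f(\bar v)]\le B_t,\qquad E[\tilde d]\le\frac ntB_t,\qquad\text{where }\ B_t=\min\Big\{W,\ 9e^{-t/n}W+\frac{CK}{\sqrt{\ln t}}\Big\}.$$

This replaces $W$ in (2) by $B_t$. For $|w_{ij}|\le1$ and $t\ge n\ln\ln n$, the gap bound improves from $O(n^3/t)$ to $O\big(n^3\sqrt{\ln k}/(t\sqrt{\ln t})\big)$. For large $n$, expected error $\epsilon n^2$ in the objective takes $O(n\ln(1/\epsilon))+k^{O(1/\epsilon^2)}$ steps.

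*Proof.* The gap bound follows from the first bound by applying (2) at $\bar v$.

Put $T=\ln t$ and $L=T/20$. We may assume $L\ge\ln k$, since otherwise $CK/\sqrt T\ge W$. Call a quantity *small* if it is $O(K/\sqrt T)$. By (1) and $T\le n^{1/3}$, the quantity $\Gamma T$ is small.

Let $p_0,Y_0,R_0$ denote $p,Y,R$ when only selected objects count as active. Thus $p_0=1-e^{-s}$, and the algorithm picks the copy with the largest $Y_0(s_1)$.

*Some trial scores well.* Work under $Q_\alpha$, with $\alpha$ from Lemma 2(b). Lemma 1(a) gives $E[f^\star-Y(s_1)]\le E[R(0,s_1)]$. Applying it on $[s_1,T]$, and using $f(v(T))\le f^\star$ and (4), gives

$$E\big[(Y(s_1)-f^\star)^+\big]\le E[R(s_1,T)]+4W/t.$$

Adding the two bounds, $E[(f^\star-Y(s_1))^+]\le E[R(0,T)]+4W/t$. This is small by Lemma 2(b). Next, (4) gives

$$E|Y(s_1)-Y_0(s_1)|\le\frac{4\alpha W}{e^{s_1}-1}\le\frac{4\alpha W}{s_1}\le4W\max\Big\{\frac{N\sqrt T}{\sqrt t},\ \frac1T\Big\},$$

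where we used $\alpha\le\sqrt{T/n}$ and $n\le t$. This is small as well.

By Markov's inequality, the event $Y_0(s_1)\ge f^\star-CK/\sqrt T$ has probability at least $1/2$ under $Q_\alpha$. It does not refer to the seeds, so by (5) its true probability is at least $t^{-1/10}/4$. Let $H$ be the event that it holds for the winning copy $J$. Then $H$ fails with probability at most $\exp(-t^{1/10}/4)$, and $W$ times this probability is small.

*The winner keeps its score.* Now work under the true law, and imagine that all copies continue until $s_2=\min\{s_1+t/n,T\}$. Superscripts index the copies. Both $J$ and $H$ are determined at time $s_1$. Since $R_0\ge0$, Lemma 1(a) gives

$$E\big[1_H\big(f^\star-f(v^J(s_2))\big)\big]\le\frac{CK}{\sqrt T}+N\,E[R_0(s_1,s_2)]+E\big|Y_0^J(s_2)-f(v^J(s_2))\big|.$$

The middle term vanishes if $s_1=T$. Otherwise $s_1=t/(nN)<T$. Lemma 2(a) and $1/p_0(s_1)\le1+1/s_1$ then bound it by

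$$\frac{24N\Gamma T^2}{s_1}\le\frac{24\,\Gamma\sqrt n\,T^2N^2}{\sqrt t}=O\big(KT^2t^{-1/10}\big),$$

which is small.

If $s_2=T$, summing (4) over all copies bounds the last term by $4NW/t$, which is small. Otherwise $s_2=s_1+t/n$. Given the trials, each pair is then not fully active at time $s_2$ with probability at most $2e^{-t/n}$. Also $p_0(s_2)^{-2}-1\le6e^{-t/n}$. So the last term is at most $8e^{-t/n}W$.

Finally, the number of steps between $s_1$ and $s_2$ is Poisson with mean at most $t$. It exceeds $2t$ with probability at most $e^{-t/3}\le e^{-t/n}$. Outside that event, $f(\bar v)\ge f(v^J(s_2))$. □

### Minimizing Disagreements

Suppose that $w_{ij}=\pm1$ for all $i\ne j$. Let $c(v)$ count the positive pairs that $v$ separates and the negative pairs that it joins. Then $c(v)+f(v)$ is constant. An additive error $\epsilon n^2$ can be much larger than the optimal cost, but further steps of the same run repair this.

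**Theorem 4.** *Fix $\epsilon,\rho\in(0,1]$, let $n$ be sufficiently large, and let $k\le n$. Let $z$ be any clustering whose non-empty clusters have size at least $\rho n$. If $k=2$, then $z$ may instead be arbitrary, with $\rho=1$. With probability at least $k^{-O(1/(\epsilon\rho)^4)}$, Algorithm 1 reaches $c(v)\le(1+\epsilon)c(z)$ within $O(\epsilon^{-1}n\ln n)$ steps.*

*Proof.* As in Giotis and Guruswami (2006), we treat large and small cost separately. Put $\gamma=\epsilon\rho^2/128$. By Theorem 1, the run reaches $c(v)\le c(z)+\epsilon\gamma n^2$ within $O(n\ln n)$ steps, with probability of the stated form. If $c(z)\ge\gamma n^2$, we are done. Otherwise $c(v)\le2\gamma n^2$ from then on.

Consider such a $v$ with $c(v)>(1+\epsilon)c(z)$. Let $\Delta$ count the pairs joined by exactly one of $v$ and $z$. Then

$$\Delta\le c(v)+c(z)\le2c(v)<\rho^2n^2/4.$$

We claim that, after permuting the labels of $z$, the set $D=\{i:v_i\ne z_i\}$ has size at most $2\Delta/(\rho n)$. For $k=2$, arrange that $|D|\le n/2$ and use $\Delta=|D|(n-|D|)$.

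In the balanced case, $v$ cuts each cluster $a$ of $z$ into pieces. Let $r_a$ count the objects outside a largest piece. Every object of the cluster is separated from at least $r_a$ others in it, so $\sum_ar_a\le2\Delta/(\rho n)<\rho n/2$. Each largest piece thus has more than $\rho n/2$ objects. No two of them share a cluster of $v$, as that would give $\Delta>\rho^2n^2/4$. Matching their labels proves the claim.

Expanding $f$ around $v$ now gives

$$\frac\epsilon2\,c(v)\le f(z)-f(v)\le d(v)+|D|^2\le d(v)+\frac{16\,c(v)^2}{\rho^2n^2}\le d(v)+\frac\epsilon4\,c(v).$$

Hence $d(v)\ge\epsilon c(v)/4$. The integer $c(v)\,1[c(v)>(1+\epsilon)c(z)]$ is at most $n^2/2$, and each step multiplies its expectation by at most $1-\epsilon/(4n)$. After $\lceil8\epsilon^{-1}n\ln n\rceil$ further steps, it is zero with probability at least $1/2$. □

### Stochastic Block FW

Lemma 1 allows any update rule, so it also covers subsampled gradients. Assume $|w_{ij}|\le1$ and $0<\epsilon\le1/3$, and set

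$$L=\epsilon^{-2}\ln k,\qquad N=\lceil4e^{2L}\ln(1/\epsilon)\rceil,\qquad\alpha=\frac1{\epsilon^2n},\qquad q=N^2\alpha.$$

A *sampled update* of $i$ at time $s$ draws $\beta(s)=\lceil\epsilon^{-2}(q/p(s))^{2/3}\rceil$ active objects uniformly with replacement. It returns a largest coordinate of the sum of $w_{ij}x_j$ over this batch, or label 1 if no object is active. The exponent $2/3$ is taken from Yaroslavtsev (2014).

**Algorithm 3** Stochastic block FW with rounding

```
for each of N independent trials do
    Activate each object with probability α, with a uniform label
    Run sampled updates until the time s1 at which p(s1) = q
Keep the trajectory of the trial with the largest f(x(s1))
for each object i, independently do
    With probability α·exp(-s1)/q, give i a uniform label
    Otherwise draw r in [0, s1] with density proportional to exp(r),
        and label i by a sampled update at time r against x(r)
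```

**Theorem 5.** *If $n\ge2N^2/\epsilon^2$, Algorithm 3 returns a clustering with expected value at least $f^\star-C\epsilon n^2$. With unit-cost arithmetic, sampling and access to weights, its expected running time is $O(n/\epsilon^2)+k^{O(1/\epsilon^2)}$.*

Yaroslavtsev's bound is $O(k^4n/\epsilon^2)+k^{O(1/\epsilon^2)}$. For smaller $n$ it is already $k^{O(1/\epsilon^2)}$, so the restriction on $n$ loses nothing. If the number of clusters is unrestricted, assigning whole clusters to $k=\lceil1/\epsilon\rceil$ random labels costs at most $\epsilon W$ in expectation. The leading term then improves from $n/\epsilon^6$ to $n/\epsilon^2$.

*Proof.* The assumption on $n$ says that $q\le1/2$. After rescaling, the batch sum is an unbiased estimate of $g_i$ with mean squared error at most $|A|^2/\beta$, for every $k$. As in (6),

$$E[\nu]\le\sqrt2\,n^2p/\sqrt\beta\le\sqrt2\,\epsilon n^2p\,(p/q)^{1/3}.$$

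With Lemma 1(b) and $ds\le2\,dp$, this gives

$$E[R(0,s_1)]\le6\sqrt2\,\epsilon n^2+4\sqrt2\,n^{3/2}/\sqrt\alpha\le C\epsilon n^2.$$

Lemma 1(c) gives

$$E|Y(s_1)-f(h(s_1)/q)|\le\sqrt2\,\epsilon n^2/N.\tag{7}$$

Both estimates also hold when the initially active objects take their labels from an optimum. That planted law has divergence $n\alpha\ln k=L$ from the true one. Under it, Lemma 1(a) gives $E[f^\star-Y(s_1)]\le C\epsilon n^2$, and (7) gives $E[(Y(s_1)-f^\star)^+]\le\sqrt2\,\epsilon n^2$. Hence $E[(f^\star-Y(s_1))^+]\le C\epsilon n^2$.

By Markov's inequality and (5), a true trial has $Y(s_1)\ge f^\star-C\epsilon n^2$ with probability at least $e^{-2L}/4$. The winner therefore does so except with probability $\epsilon$. Summing (7) over the $N$ trials shows that the winner's $h(s_1)/q$ has expected value at least $f^\star-C\epsilon n^2$. Solving (3) gives

$$h_i(s_1)=\alpha e^{-s_1}\mathbf 1/k+\int_0^{s_1}e^{r-s_1}b_i(r)\,dr.$$

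So the final loop is exactly independent rounding of $h(s_1)/q$, which preserves the expected value.

A trial has $O(nq)=O(N^2/\epsilon^2)$ initial objects and updates in expectation, and its batches have size $O(N^2/\epsilon^2)$. Running, scoring and recording all trials thus takes expected time $k^{O(1/\epsilon^2)}$. In the final loop, an alias table selects the recorded state in constant time. An update takes time linear in its batch size, since labels absent from the batch all score zero. The expected batch size is at most

$$\frac1q\int_0^{s_1}\beta(r)\,dr\le\frac4{q\epsilon^2}\int_0^q(q/p)^{2/3}dp=\frac{12}{\epsilon^2}.\qquad\square$$

## Related Work

Later analyses of non-convex block FW also bound stationarity. Aronsson and Haghir Chehreghani (2025) extend the $O(1/t)$ rate to polarized community discovery, and Braun et al. (2024) treat flexible block selection. Smoothed analyses bound the time needed to reach a local optimum, but not its value (Angel et al. 2017; Bibak, Carlson, and Chandrasekaran 2019). That a $\sqrt n$ fluctuation in a random start can decide the outcome is familiar from majority dynamics and from local search on random graphs (Benjamini et al. 2016; Cohen-Addad et al. 2020). We know of no earlier near-optimality guarantee for Algorithm 1 on worst-case weights.

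Approximation schemes based on enumerating the labels of a sample go back to, among others, Goldreich, Goldwasser, and Ron (1998). Giotis and Guruswami (2006) and Karpinski and Schudy (2009) give schemes for minimizing disagreements with any fixed $k$. Their algorithms do not need the balance assumption of Theorem 4. A normalized form of $\Gamma$ governs the sampling error for Max-Cut in Bender and Krauthgamer (2026).

The closest work is that of Mathieu and Schudy (2008), who turned random-order greedy placement into an approximation scheme. Lemma 1 builds on their martingale method. Choosing the best partial solution before extending it is also their idea, and Yaroslavtsev (2014) added subsampling. For bounded weights, starting local search from their output would give a gap bound of the same type as Theorem 3. Their greedy process ignores unplaced objects and never revises a label. Algorithm 1 starts with $n$ random labels and keeps revising them, and Theorem 1 shows that it succeeds with no warm start.

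## Conclusion

We showed that FW local search for correlation clustering has a global guarantee in addition to the known stationarity rate, and we determined the optimal trade-off between error and success probability for two clusters. The same analysis improves the gap rate under restarts and gives a faster approximation scheme. The results are asymptotic: the constants are large, and we report no experiments. The instances of Theorem 2 have bounded mean square after scaling, and it remains open whether the exponent $1/\epsilon^2$ is also necessary for Algorithm 1 when every weight is bounded.
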